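# Dimension-free error bounds for the copositive hierarchy of binary and continuous nonconvex quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Burer represented nonconvex quadratic programs with binary and continuous variables as completely positive programs, and asked whether the error bounds of Bomze and de Klerk for the simplex extend to them. We show that they do. Consider a feasible program with nonnegative variables and $m$ linear equations, whose linear constraints define a bounded set and imply the upper bounds on the binary variables. After a diagonal scaling, level $r$ of Parrilo's hierarchy has error $O(m\log^2(2m)/(r+1))$ times the range of the objective. This holds for all $r$ in the continuous case, and for $r\ge 4m$ in general. The bound depends neither on the number of variables nor on the conditioning of the data. For all $m$ and $r$ we construct continuous programs with relative error $\Omega(m/(r+1))$, so the bound is sharp up to its logarithmic factor. For bounded continuous programs, we also obtain a polynomial-time algorithm with ratio $O(m)$ relative to the range. The exponent of $m$ in this ratio is optimal under the exponential time hypothesis.

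**Mathematics Subject Classification (2020)** 90C20 · 90C22 · 90C26 · 68W25

## 1 Introduction

Burer [6] proved that a nonconvex quadratic program with linear constraints and binary and continuous variables can be written as a linear program over the cone of completely positive matrices. Replacing that cone by the duals of Parrilo's cones $\mathcal K_n^r$ [21] gives a semidefinite relaxation for each level $r=0,1,2,\dots$. When the feasible set is the standard simplex, Bomze and de Klerk [4] showed that the error at level $r$ is at most $1/(r+1)$ times the range of the objective. Their bound does not involve the number $n$ of variables, and so it yields a polynomial-time approximation scheme. In the last section of [6], Burer asks whether the bound and the scheme extend to more general constraints.

The simplex is described by one equation. We show that the number $m$ of equations governs the error in general. For bounded continuous programs, and with a natural scaling of the hierarchy, the worst relative error at level $r$ lies between

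$$c\,\frac{m}{r+1}\qquad\text{and}\qquad C\,\frac{m\,(1+\ln m)^2}{r+1},$$

where $c,C>0$ are absolute constants. The upper bound already holds for a linear programming hierarchy, while the lower bound holds for the semidefinite one. Under the key assumption of [6], the upper bound also allows any number of binary variables once $r\ge4m$.

The proof for the simplex rests on the fact that an average of sampled unit vectors is feasible. For other polytopes such an average violates the equations, and projecting it back introduces a bias. We instead correct each sample by a linear map that depends on the earlier samples. This keeps the estimator unbiased and almost nonnegative. We also adapt the sampling distribution so that the corrections are small in a norm intrinsic to the polytope.

Sect. 2 proves the upper bound and Sect. 3 the lower bounds. Sect. 4 compares the results with earlier work, Sect. 5 treats algorithms, and Sect. 6 lists open questions.

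### 1.1 Definitions and notation

Parrilo's cone $\mathcal K_n^r$ consists of the symmetric matrices $M$ for which $(\sum_i x_i^2)^r\sum_{i,j}M_{ij}x_i^2x_j^2$ is a sum of squares. For a sequence $J=(j_1,\dots,j_t)$, let $x_J:=x_{j_1}\cdots x_{j_t}$. Then $M\in\mathcal K_n^r$ if and only if $(e^Tx)^r\,x^TMx$ is a sum of forms $x_Jp(x)^2$ [29].

Here $e$ is the vector of ones, and $e_j$ is the $j$th unit vector. The vector of absolute values of $w$ is $|w|$, and $A\bullet B:=\operatorname{trace}(A^TB)$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Throughout,

$$\ell:=1+\ln m.$$

## 2 The problem and the error of its relaxations

We consider

$$\min\ \{f(x):=x^TQx+2c^Tx\ :\ x\in L,\ \ x_j\in\{0,1\}\ \ \forall j\in B\},\tag{P}$$

where $L:=\{x\in\mathbb R^n_+: a_i^Tx=b_i,\ i=1,\dots,m\}$. We assume that $\mathrm{Feas}(P)\neq\emptyset$, that $L$ is bounded, and that $b\ne0$ (otherwise $L=\{0\}$). We also make the *key assumption* of [6]:

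$$x\in L\ \Longrightarrow\ x_j\le1\quad\forall j\in B.\tag{1}$$

Let $\mathrm{range}(P)$ be the difference between the maximum and the minimum of $f$ over $\mathrm{Feas}(P)$.

### 2.1 The relaxations

Since $L$ is bounded, there are multipliers $\eta_i$ with $\alpha:=\sum_i\eta_ia_i>0$ and $\sum_i \eta_ib_i=1$. Relaxing the representation in [6, Theorem 3.1] gives

$$\begin{array}{ll}\min&Q\bullet X+2c^TX\alpha\\ \text{s.t.}&a_i^TX\alpha=b_i,\quad a_i^TXa_i=b_i^2\quad\forall i\\ &[X\alpha]_j=X_{jj}\quad\forall j\in B\\ &\alpha^TX\alpha=1,\quad \mathrm{Diag}(\alpha)\,X\,\mathrm{Diag}(\alpha)\in(\mathcal K_n^r)^*.\end{array}\tag{$C^r$}$$

The scaling by $\alpha$ leaves the completely positive cone unchanged. For the simplex, $\alpha=e$ and $(C^r)$ is the semidefinite relaxation of [4].

An *RLT functional of degree $N$ on $L$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $N$ such that

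$$\tilde{\mathbb E}[1]=1,\qquad\tilde{\mathbb E}[x_J]\ge0,\qquad\tilde{\mathbb E}[(a_i^Tx-b_i)p]=0$$

whenever the arguments have degree at most $N$. These are the feasible points of the reformulation-linearization technique [24]. Since $\tilde{\mathbb E}[x_J(\alpha^Tx)^k]=\tilde{\mathbb E}[x_J]$ and $\alpha>0$,

$$\tilde{\mathbb E}[x_J]=0\ \Longrightarrow\ \tilde{\mathbb E}\text{ vanishes on all multiples of }x_J.\tag{2}$$

**Lemma 2.1** *A matrix $X$ is feasible for $(C^r)$ if and only if $X=\tilde{\mathbb E}[xx^T]$ for an RLT functional of degree $r+2$ on $L$ that satisfies, within that degree,*

$$\tilde{\mathbb E}[x_Jp^2]\ge0\qquad\text{and}\qquad\tilde{\mathbb E}[(x_j-x_j^2)p]=0\quad\forall j\in B.$$

*The objective value of $X$ is then $\tilde{\mathbb E}[f]$.*

*Proof* Let $s:=\alpha^Tx$. The form $s^{r+2}$ is interior to the cone generated by the forms $x_Jp^2$ of degree $r+2$. By duality, the conic constraint therefore says that $X=\Lambda(s^rxx^T)$ for a functional $\Lambda$ that is nonnegative on these forms. This proves sufficiency.

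For necessity, put $\tilde{\mathbb E}[x_J]:=\Lambda(x_Js^{r+2-|J|})$. Homogenization shows that $\tilde{\mathbb E}[x_Jp^2]\ge0$. With $l_i:=a_i^Tx-b_is$, the constraints give $\Lambda(l_i^2s^r)=0$. Hence $\Lambda(l_i^2x_J)=0$ for all $|J|=r$, and $\Lambda(l_ix_jx_J)=0$ by the Cauchy–Schwarz inequality.

For $j\in B$, (1) and Farkas's lemma show that $s-x_j$ equals, modulo the $l_i$, a linear form with nonnegative coefficients. Thus $\Lambda(x_j(s-x_j)x_J)\ge0$ for $|J|=r$. A positive combination of these numbers equals $[X\alpha]_j-X_{jj}=0$, so all of them vanish. □

In particular, $(C^r)$ does not depend on the choice of $\alpha$. Most of our work goes into the following bound.

**Proposition 2.2** *Let $\tilde{\mathbb E}$ be an RLT functional of degree $r+2$ on $L$. For every quadratic $f$,*

$$\min_Lf-\tilde{\mathbb E}[f]\ \lesssim\ \frac{m\ell^2}{r+1}\Big(\max_Lf-\min_Lf\Big).$$

*For $r=0$, the left side is at most $4m(\max_Lf-\min_Lf)$.*

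### 2.2 A normal form

By (2), we may delete all variables that vanish identically on $L$. Let $V:=\operatorname{span}L$ and $K:=V\cap\mathbb R^n_+$. The codimension $d$ of $V$ is at most $m-1$, and

$$\mathcal A:=\{\beta\in\mathbb R^n_+:\beta^Tx=1\ \ \forall x\in L\}$$

is a polytope of dimension $d$. Rescale the variables so that the largest ellipsoid inscribed in $\mathcal A$ has center $e$. Then we can write

$$\mathcal A=\{e+G^T\tau\ge0:\tau\in\mathbb R^d\},\qquad\ker G=V,$$

in such a way that this ellipsoid is $\{\|\tau\|_2\le1\}$. The columns $g_j$ of $G$ satisfy $\|g_j\|_2\le1$. Put $H(x):=\sum_jx_jg_jg_j^T$.

John's theorem [1] says that a convex body in this position lies in the ball of radius $d$, and that its contact points carry a centered decomposition of the identity. Thus $\beta_j\le m$ for all $\beta\in\mathcal A$, and there is a vector

$$z\in K\quad\text{with}\quad H(z)=I,\qquad e^Tz=d.$$

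When $d=0$, all sums below that involve $G$ are empty.

We measure vectors by the norm

$$\|w\|:=\max_{\beta\in\mathcal A}\beta^T|w|=\min\{e^Tv:v\in K,\ v\ge|w|\},$$

where the equality is linear programming duality. This norm is monotone in $|w|$, equals $e^Tw$ on $K$, and satisfies $\|w\|_1\le\|w\|\le m\|w\|_1$. For $w\in V$, writing $2w=(v+w)-(v-w)$ shows that

$$w=t_1x^1-t_2x^2\quad\text{with } x^1,x^2\in L,\quad t_1,t_2\ge0,\quad t_1+t_2=\|w\|.\tag{3}$$

Fix $D>\max_Lf-\min_Lf$. Let $F$ be the symmetric matrix obtained by homogenizing $(f-\min_Lf)/D$ with $e^Tx$, and write $F(v,w):=v^TFw$. Then $0\le F(x,x)\le1$ on $L$. Polarization and (3) give

$$F(w,w)\ge0\quad(w\in K),\qquad|F(v,w)|\le2\|v\|\|w\|\quad(v,w\in V).\tag{4}$$

With $X:=\tilde{\mathbb E}[xx^T]$ and $T:=r+1$, we must prove that $-F\bullet X\lesssim m\ell^2/T$.

We first record how the norm behaves under subsampling.

**Lemma 2.3** *Let $v_t\in\mathbb R^n_+$ satisfy $e^Tv_t\le2$, and let $\chi_t$ be independent Bernoulli variables with means $\gamma_t$. If $\nu\ge m\ell$ and $\nu\ge\|\sum_t\gamma_tv_t\|$, then $\mathbb E\|\sum_t\chi_tv_t\|^2\lesssim\nu^2$.*

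*Proof* Put $\eta:=\sum_t(\chi_t-\gamma_t)v_t$. For $\beta=e+G^T\tau\in\mathcal A$,

$$\beta^T\sum_t\chi_tv_t\le\nu+e^T\eta+\tau^TG\eta,$$

and $\mathbb E(e^T\eta)^2\le2\nu$. It remains to bound the last term uniformly in $\beta$.

Take a vector in $K$ that dominates $\sum_t\gamma_tv_t$ and has coordinate sum at most $\nu$, and add $(\nu/m)z$. The result $w\in K$ satisfies $e^Tw\le2\nu$ and $H:=H(w)\succeq(\nu/m)I$. By Carathéodory's theorem, there is $w'\in K$ with $e^Tw'=e^Tw$, $H(w')=H$, and at most $(d+1)(d+2)/2\le m^2$ nonzero entries. Since $Gw'=0$,

$$\tau^TG\eta=\sum_jw_j'\beta_j\;g_j^TH^{-1}G\eta\ \le\ 2\nu\max_{j:\,w_j'>0}|g_j^TH^{-1}G\eta|.$$

Each $g_j^TH^{-1}G\eta$ is a sum of independent centered variables bounded by $2m/\nu\le2/\ell$. Its variance is at most

$$2\sum_iw_i(g_j^TH^{-1}g_i)^2=2g_j^TH^{-1}g_j\le2/\ell.$$

By Bernstein's inequality, the maximum exceeds $u\ge1$ with probability at most $2m^2\exp(-\ell u/6)$. Its second moment is therefore bounded by an absolute constant. □

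### 2.3 An unbiased estimator

Set

$$\kappa:=\lceil8\ell\rceil,\qquad\lambda:=100\kappa^2,\qquad T_0:=\lambda m\lesssim m\ell^2.$$

We draw indices $j_1,\dots,j_T$ one at a time, and let $\mathcal F_t$ be generated by the first $t$ of them. For $J=(j_1,\dots,j_{t-1})$, define

$$y_t:=\frac{\tilde{\mathbb E}[x_Jx]}{\tilde{\mathbb E}[x_J]}\in L\quad(t\le T+1),\qquad X_t:=\frac{\tilde{\mathbb E}[x_Jxx^T]}{\tilde{\mathbb E}[x_J]}\quad(t\le T).$$

Step $t$ uses a vector $\alpha_t\in\mathcal A$ with $\alpha_t\ge e/2$. We draw $j_t=j$ with probability $\alpha_{t,j}y_{t,j}$ and put

$$u_t:=e_{j_t}/\alpha_{t,j_t},\qquad h_t:=Gu_t.$$

Thus $e^Tu_t\le2$ and $\|h_t\|_2\le2$. The vector $\alpha_t$ is $(e+\bar\beta_t)/2$, where $\bar\beta_t$ is the mean of the probability density on $\mathcal A$ proportional to

$$\exp\Big(\tfrac14\beta^T\sum_{1\le s<t}\gamma_su_s\Big).$$

The weights $\gamma_s\in[0,1]$ are $\mathcal F_s$-measurable and will be specified later.

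We treat $\lambda z$ as a collection of samples with negative indices, by setting $u_{-j}:=\lambda z_je_j$ and $h_{-j}:=g_j$ for $j=1,\dots,n$. Below, $k$ ranges over $\{-n,\dots,-1\}\cup\{1,\dots,T\}$, while $s$ and $t$ are positive. Define

$$H_t:=\sum_{k<t}(Gu_k)h_k^T=\lambda I+\sum_{s<t}h_sh_s^T,\qquad\rho_t:=h_t^TH_t^{-1}h_t\le4/\lambda,$$

and put $\rho_k:=1/\lambda$ for $k<0$. Let $\theta_{kt}:=h_k^TH_t^{-1}h_t$ for $k<t$, and $\theta_{kt}:=0$ otherwise. The corrected sample is

$$\xi_t:=u_t-\sum_{k<t}\theta_{kt}u_k=\Pi_tu_t,\qquad\Pi_t:=I-\sum_{k<t}u_kh_k^TH_t^{-1}G.$$

The map $\Pi_t$ is an $\mathcal F_{t-1}$-measurable projection onto $V$.

**Lemma 2.4** *We have $\mathbb E[h_t\mid\mathcal F_{t-1}]=0$, $\mathbb E\xi_t=y_1$, $\mathbb E[\xi_ty_{T+1}^T]=X$, and $\mathbb E[\xi_s\xi_t^T]=X$ for $s\ne t$.*

*Proof* The functional $\tilde{\mathbb E}$ vanishes on multiples of $\alpha_t^Tx-1$. Together with (2), this shows that $y_t$ and $X_t$ are martingales. Direct calculation gives

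$$\mathbb E[u_t\mid\mathcal F_{t-1}]=y_t,\qquad\mathbb E[u_ty_{t+1}^T\mid\mathcal F_{t-1}]=X_t.$$

Since $y_t$ and the columns of $X_t$ lie in $V$, these identities also hold with $\xi_t$ in place of $u_t$. The claims follow by iterated conditioning. □

The next lemma explains the choice of $\alpha_t$.

**Lemma 2.5** *With $\Gamma:=\sum_t\gamma_t$, we always have $\|\sum_t\gamma_tu_t\|\le8(\Gamma+d)$.*

*Proof* Let $I_t$ be the average of $\exp(\frac14\beta^T\sum_{s\le t}\gamma_su_s)$ over $\mathcal A$. Under the density that defines $\bar\beta_t$, the variable $Y:=\beta^Tu_t$ is nonnegative and log-concave, with mean at most 2. Such a variable satisfies $\mathbb EY^i\le i!\,(\mathbb EY)^i$ [18]. Hence

$$I_t/I_{t-1}=\mathbb E\exp(\gamma_tY/4)\le(1-\gamma_t/2)^{-1}\le\exp(\gamma_t),$$

and $I_T\le\exp(\Gamma)$. If $\beta^*$ attains the norm, then restricting the average to $(\beta^*+\mathcal A)/2$ gives $I_T\ge2^{-d}\exp(\|\sum_t\gamma_tu_t\|/8)$. □

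Our estimator is

$$W:=\lambda z+\sum_t\xi_t=\sum_k(1-S_k)u_k,\qquad S_k:=\sum_t\theta_{kt}.$$

Put $U:=\sum_ku_k$ and $R:=\sum_k(|S_k|-1)_+u_k$. Then

$$W\in V,\qquad W\ge-R,\qquad\|W\|\le2\|U\|+\|R\|.\tag{5}$$

**Lemma 2.6** *For every $k$ we have $\sum_t\theta_{kt}^2\le2\rho_k$. Moreover, $\mathbb E\|R\|^2\lesssim1$.*

*Proof* The Sherman–Morrison formula reads

$$H_t^{-1}h_th_t^TH_t^{-1}=(1+\rho_t)(H_t^{-1}-H_{t+1}^{-1}).$$

Evaluating at $h_k$ and summing over $t>k$ proves the first claim. Taking traces and using $\rho_t^2\le4h_t^TH_t^{-2}h_t$ gives $\sum_t\rho_t^2\le8d/\lambda$. Therefore

$$\sum_k\rho_k^2\,e^Tu_k\le17d/\lambda\le m.\tag{6}$$

By Lemma 2.4, the $\theta_{kt}$ with $t>k$ are martingale differences. Burkholder's inequality [7] bounds the $L^p$ norm of a martingale, for $p\ge2$, by $p-1$ times that of its square function. With $\mathcal F_k$ trivial for $k<0$, it gives

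$$\mathbb E[S_k^{2\kappa}\mid\mathcal F_k]\le(8\kappa^2\rho_k)^\kappa,\qquad\text{where }8\kappa^2\rho_k\le1/3.$$

Now $(|S_k|-1)_+\le|S_k|^\kappa$, and $S_k=0$ if $\rho_k=0$. By Cauchy–Schwarz and (6),

$$\|R\|^2\le m^2\Big(\sum_k|S_k|^\kappa e^Tu_k\Big)^2\le m^3\sum_{k:\rho_k>0}\rho_k^{-2}S_k^{2\kappa}\,e^Tu_k.$$

Using (6) again, we obtain $\mathbb E\|R\|^2\le m^4(8\kappa^2)^43^{4-\kappa}\lesssim1$. □

These lemmas settle the low levels. Take all $\gamma_t=1$. Then $\|U\|\lesssim T+T_0$ by Lemma 2.5, so Lemmas 2.4 and 2.6 and (5) give

$$T\,(F\bullet X)=\mathbb E\,F\Big(\sum_t\xi_t,\ y_{T+1}\Big),\qquad\mathbb E\Big\|\sum_t\xi_t\Big\|\lesssim T+T_0.\tag{7}$$

By (4), this proves the first statement of Proposition 2.2 when $T\le T_0$.

For $T=1$ we may use $\alpha_1=e$ instead. Then $\xi_1=e_{j_1}-\mathrm{Diag}(z)G^Tg_{j_1}$, so

$$\|\xi_1\|\le m+d\le2m.\tag{8}$$

The identity in (7) still holds, and the second statement of the proposition follows.

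### 2.4 The high levels

Suppose now that $T>T_0$. Put $\mu:=m\ell\le T_0$ and

$$\omega_t:=\min\{\sqrt{T/t},\ T/T_0\},\qquad\omega_k:=T/T_0\quad(k<0).$$

These numbers are at least 1 and are nonincreasing in the index. We choose

$$\gamma_t:=\max\{\rho_t/\omega_t,\ \omega_t\mu/T\}\le1.$$

Then $\Gamma\ge\mu$, and Lemma 2.5 yields

$$\Big\|\sum_t\gamma_tu_t\Big\|\lesssim\Gamma,\qquad\|U\|\le\Big\|\sum_k\omega_ku_k\Big\|\lesssim\frac{T\Gamma}{\mu}.\tag{9}$$

**Lemma 2.7** $\mathbb E\Gamma^2\lesssim\mu^2$.

*Proof* Since $\sum_t\omega_t\le2T$ and $\rho_t\le4/\lambda$,

$$\Gamma\le2\mu+4m+\sum_t\rho_t\sqrt{t/T}.$$

For $2^i\le T$, let $\Delta_i$ be the sum of $\rho_t$ over $2^i\le t<2^{i+1}$, $t\le T$. By Minkowski's inequality, it suffices to show that $\mathbb E\Delta_i^2\lesssim\mu^2$. We may assume $d\ge1$.

Let $\varphi_t:=\operatorname{trace}(H_t^{-1}H(y_t))$. Its expectation is nonincreasing, because $H_t$ increases and $y_t$ is a martingale. Also, $1/2\le\alpha_{t,j}\le m$ implies

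$$H(y_t)/m\ \preceq\ \mathbb E[h_th_t^T\mid\mathcal F_{t-1}]\ \preceq\ 2H(y_t).$$

Fix $i\ge1$ and put $s:=2^i$. Let $Y_i$ be the sum of $h_t^TH_s^{-1}h_t$ over the indices $t$ that occur in $\Delta_i$. The upper inequality gives $\mathbb EY_i\le2s\,\mathbb E\varphi_s$. The lower one gives $\mathbb E\varphi_s\le m\,\mathbb E\rho_t$ for $t<s$. Hence

$$\mathbb EY_i\le4m\,\mathbb E\Delta_{i-1}.$$

Next, $\det H_{t+1}=(1+\rho_t)\det H_t$ and $\rho_t\le2\ln(1+\rho_t)$. The arithmetic–geometric mean inequality therefore gives

$$\Delta_i\le2d\ln(1+Y_i/d).$$

By Jensen's inequality, $\delta_i:=\mathbb E\Delta_i/d$ satisfies $\delta_i\le2\ln(1+4m\delta_{i-1})$. As $\Delta_0\le1$, induction gives $\delta_i\le10\ell$. Finally, $u\mapsto\ln^2(3+u)$ is concave for $u\ge0$, so

$$\mathbb E\Delta_i^2\le4d^2\ln^2(3+40m\ell)\lesssim\mu^2.\qquad\square$$

A single term $F(\xi_t,\xi_t)$ can be of order $m^2$. The next lemma shows that the average term is much smaller.

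**Lemma 2.8** *For every outcome of the sampling, $\sum_tF(\xi_t,\xi_t)\lesssim\ell\,T\,\Gamma^2/\mu$.*

*Proof* Fix the outcome. Take independent random signs $\epsilon_t$ and independent Bernoulli variables $\chi_t$ with means $\gamma_t$. Expectations in this proof refer to these variables. Put $\zeta_t:=\epsilon_t\chi_t/\sqrt{\gamma_t}$ and

$$Z:=\sum_t\zeta_t\xi_t=\sum_t\zeta_tu_t-\sum_kC_ku_k,\qquad C_k:=\sum_t\zeta_t\theta_{kt}.$$

By (4), $\sum_tF(\xi_t,\xi_t)=\mathbb EF(Z,Z)\le2\,\mathbb E\|Z\|^2$. We bound the two parts of $Z$ separately.

Since $\gamma_t\ge\mu/T$, Lemma 2.3 and (9) give

$$\mathbb E\Big\|\sum_t\zeta_tu_t\Big\|^2\le\frac T\mu\,\mathbb E\Big\|\sum_t\chi_tu_t\Big\|^2\lesssim\frac{T\Gamma^2}{\mu}.$$

For the other part, Cauchy–Schwarz applied for each $\beta\in\mathcal A$ gives

$$\Big\|\sum_kC_ku_k\Big\|^2\le\Big\|\sum_k\omega_ku_k\Big\|\cdot\Big\|\sum_k\frac{C_k^2}{\omega_k}u_k\Big\|.\tag{10}$$

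Given $\chi$, the variable $C_k$ is a Rademacher sum with variance $\sigma_k^2:=\sum_t\chi_t\theta_{kt}^2/\gamma_t$. Hoeffding's inequality implies $\mathbb E_\epsilon(C_k^2-2\ell\sigma_k^2)_+\le4\sigma_k^2/m$. Applying $\|w\|\le m\|w\|_1$ to these excesses, we get

$$\mathbb E_\epsilon\Big\|\sum_k\frac{C_k^2}{\omega_k}u_k\Big\|\le(2\ell+4)\Big\|\sum_t\chi_tv_t\Big\|,\qquad v_t:=\frac1{\gamma_t}\sum_{k<t}\frac{\theta_{kt}^2}{\omega_k}u_k.$$

We check the hypotheses of Lemma 2.3. Since $\sum_{k<t}(e^Tu_k)h_kh_k^T\preceq2H_t$ and $\omega_k\ge\omega_t$ for $k<t$,

$$e^Tv_t\le\frac{2\rho_t}{\gamma_t\omega_t}\le2.$$

By Lemma 2.6,

$$\sum_t\gamma_tv_t\le2\sum_k\frac{\rho_k}{\omega_k}u_k\le2z+2\sum_t\gamma_tu_t,$$

and the right side has norm $\lesssim\Gamma$. Thus the last factor of (10) has expectation $\lesssim\ell\,\Gamma$. The first factor is $\lesssim T\Gamma/\mu$ by (9). □

We can now finish the proof of Proposition 2.2. Choose $w\in K$ with $w\ge R$ and $e^Tw=\|R\|$. By (5), $W+w\in K$, so (4) gives

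$$F(W,W)\ge-4\|W\|\|R\|-2\|R\|^2.$$

By (5), (9) and Lemmas 2.6 and 2.7, it follows that $-\mathbb EF(W,W)\lesssim T$. On the other hand, Lemma 2.4 gives

$$\mathbb EF(W,W)=\lambda^2F(z,z)+2\lambda T\,F(z,y_1)+T(T-1)\,F\bullet X+\mathbb E\sum_tF(\xi_t,\xi_t).$$

The first two terms on the right sum to at most $5T_0T$. The last is $\lesssim Tm\ell^2$ by Lemmas 2.7 and 2.8. Hence $-F\bullet X\lesssim m\ell^2/T$. Letting $D$ decrease to $\max_Lf-\min_Lf$ completes the proof of Proposition 2.2.

### 2.5 The main theorem

**Theorem 2.9** *Let $(P)$ be feasible, let $L$ be bounded, and let (1) hold. If $B=\emptyset$ or $r\ge4m$, then*

$$0\le\mathrm{opt}(P)-\mathrm{opt}(C^r)\le C\,\frac{m(1+\ln m)^2}{r+1}\,\mathrm{range}(P),$$

*where $C$ is an absolute constant.*

*Proof* For $B=\emptyset$, combine Lemma 2.1 and Proposition 2.2. In general, let $\tilde{\mathbb E}$ be as in Lemma 2.1, with $r\ge4m$.

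We claim that $\tilde{\mathbb E}[x_J]=0$ for every set $J\subseteq B$ of size $m+1$. Otherwise, $\tilde{\mathbb E}[x_Jx]/\tilde{\mathbb E}[x_J]$ is a point of $L$ whose coordinates in $J$ equal 1. By (1), such points form a face of $L$. A vertex of that face has at least $m+1$ nonzero entries, which is impossible with $m$ equations.

Call a vector in $\{0,1\}^B$ *light* if it has at most $m$ ones. If a polynomial $q$ in the binary variables vanishes on all light vectors, then its multilinear reduction contains only monomials of degree greater than $m$. By the claim and (2),

$$\tilde{\mathbb E}[qp]=0\quad\text{whenever }\deg q+\deg p\le r+2.\tag{11}$$

For each light vector $v$, let $\pi_v$ be the multilinear polynomial of degree at most $m$ that equals 1 at $v$ and 0 at the other light vectors. On polynomials of degree at most $r+2-2m$, define $\tilde{\mathbb E}_v[p]:=\tilde{\mathbb E}[\pi_v^2p]$. Each $\tilde{\mathbb E}_v$ is nonnegative on monomials, and these functionals sum to $\tilde{\mathbb E}$ by (11). If $\tilde{\mathbb E}_v[1]=0$, then $\tilde{\mathbb E}_v=0$, as in (2).

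Otherwise, $\tilde{\mathbb E}_v/\tilde{\mathbb E}_v[1]$ is an RLT functional on $L$. By (11), its mean lies in

$$L_v:=\{x\in L:x_j=v_j\ \forall j\in B\}\subseteq\mathrm{Feas}(P).$$

By (1), $L_v$ is a face of $L$, so it is obtained by setting some variables to zero. By (2), we may delete those variables. This leaves an RLT functional on $L_v$, which is described by $m$ equations. Apply Proposition 2.2 at level $r-2m$ and average over $v$. Since $r-2m+1\ge(r+1)/2$, the theorem follows. □

Applying the theorem to every $Q$, with $c=0$, and separating gives a geometric form of the result.

**Corollary 2.10** *Under the same assumptions, let $\mathcal H:=\mathrm{Conv}\{xx^T:x\in\mathrm{Feas}(P)\}$ and $\varepsilon:=Cm\ell^2/(r+1)$. Then*

$$\mathcal H\subseteq\mathrm{Feas}(C^r)\subseteq(1+\varepsilon)\mathcal H-\varepsilon\mathcal H.$$

The slack variables of a polytope with $n$ facets and dimension $n-m$ satisfy $m$ equations. Linear programming duality thus turns Proposition 2.2 into a degree bound for Handelman's theorem [16].

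**Corollary 2.11** *Let a polytope have $n$ facets and dimension $n-m\ge1$. Let $f$ be a quadratic with $\min f\ge\delta\max f>0$ on it. Then, on the polytope, $f$ is a nonnegative combination of products of $O(m\ell^2/\delta)$ facet-defining affine functions.*

## 3 Two lower bounds

### 3.1 The rate

**Theorem 3.1** *For all $m\ge1$ and $r\ge0$, there is a bounded instance of $(P)$ with $B=\emptyset$, $m$ equations and $(m+r+1)^{O(r+1)}$ variables, such that $\mathrm{opt}(P)>\mathrm{opt}(C^r)$ and*

$$\mathrm{opt}(P)-\mathrm{opt}(C^r)\ge\frac1{1536}\cdot\frac m{r+1}\,\mathrm{range}(P).$$

Put $N:=r+2$ and $h:=3N$. If $m\ge32h$, let $k:=m$. Otherwise, let $k$ be the least multiple of $m$ that is at least $128h$. Choose a prime $q$ with $2k^5<q\le4k^5$.

There are $k$ *sites* $1,\dots,k\in\mathbb F_q$. A *label* is a polynomial over $\mathbb F_q$ of degree less than $h$. Given constants $\delta_{ab}\in\mathbb F_q$ for $a<b$, we say that label $u$ at site $a$ and label $v$ at site $b$ *agree* if

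$$u(b)-v(a)=\delta_{ab}.$$

Choose the constants independently and uniformly. The probability that some labeling of some $s$ sites has at least $2hs$ agreeing pairs is at most

$$\sum_{s\ge1}k^s\,q^{hs}\,k^{4hs}\,q^{-2hs}\le\sum_{s\ge1}(k^5/q)^{hs}<1.$$

Fix constants for which this does not happen. For every labeling, each subgraph of the graph of agreeing pairs then has a vertex of degree less than $4h$. Removing such vertices one at a time orients the graph with all outdegrees at most $4h$.

Introduce a variable $x_{a,u}\ge0$ for each site and label, and put $w_a:=\sum_ux_{a,u}$. Split the sites into $m$ equal groups, and require the $w_a$ in each group to sum to $1/m$. These $m$ equations define $L$.

Let $g(x)$ be the sum of $x_{a,u}x_{b,v}$ over all ordered agreeing pairs. For fixed $w$, the function $g$ is multilinear in the blocks $(x_{a,u})_u$, so it is largest when each site uses one label. The orientation and Cauchy–Schwarz give, on $L$,

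$$0\le g(x)\le4\sqrt h\,\|w\|_2,\qquad\text{and}\qquad g(x)\le8h/m\ \text{ if }k=m.\tag{12}$$

The relaxation, however, behaves as if all pairs could agree.

**Lemma 3.2** *There is a functional as in Lemma 2.1 with $\tilde{\mathbb E}\|w\|_2^2=1/k$ and $\tilde{\mathbb E}[g]=1-1/k$.*

*Proof* For a set $S$ of at most $h$ sites, let $\Omega_S$ be the affine space of labelings of $S$ in which all pairs agree. Adding a site to $S$ prescribes the values of its label at $|S|$ distinct points. Thus every element of $\Omega_S$ has the same positive number of extensions, and the uniform distributions on these spaces are consistent.

For an additive character $\psi$ of the labelings that depends on at most $h$ sites, let $\tilde{\mathbb E}[\psi]$ be its mean on any $\Omega_S$ with $S$ containing those sites. This mean has modulus 1 if $\psi$ is constant on $\Omega_S$, and is 0 otherwise. Extend $\tilde{\mathbb E}$ linearly.

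Among characters that depend on at most $N$ sites, write $\psi\sim\psi'$ if $\tilde{\mathbb E}[\psi\bar\psi']\neq0$. Any three of them involve at most $h$ sites, so this is an equivalence relation. On the class of $\psi_0$,

$$\tilde{\mathbb E}[\psi\bar\psi']=\tilde{\mathbb E}[\psi\bar\psi_0]\ \overline{\tilde{\mathbb E}[\psi'\bar\psi_0]}.$$

Hence the matrix $(\tilde{\mathbb E}[\psi\bar\psi'])$ is positive semidefinite.

Now interpret $x_{a,u}$ as $1/k$ times the indicator that site $a$ has label $u$. Then $w_a=1/k$ identically, and the equations hold. Each $x_Jp^2$ of degree at most $N$ is a positive multiple of $(x_Jp)^2$, so its value is nonnegative. Finally, every pair of sites agrees on its space $\Omega_S$, which gives the value of $g$. □

If $m\ge32h$, take $f:=-g$. By (12), $\mathrm{range}(P)\le8h/m\le1/4$ and $\mathrm{opt}(P)\ge-1/4$. By Lemma 3.2, $\mathrm{opt}(C^r)\le-3/4$. The relative error is at least $m/(16h)$.

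If $m<32h$, take

$$f:=m\|w\|_2^2+\big((e^Tw)^2-\|w\|_2^2-g\big).$$

Both summands lie in $[0,1]$ on $L$, so $\mathrm{range}(P)\le2$. If $\|w\|_2^2\ge1/(64h)$, then $f\ge m/(64h)$. Otherwise $g\le1/2$ by (12), and $f\ge1/2>m/(64h)$. Lemma 3.2 gives $\mathrm{opt}(C^r)\le m/k\le m/(128h)$. The relative error is at least $m/(256h)$.

Since $h\le6(r+1)$, this proves Theorem 3.1.

### 3.2 The threshold for binary variables

The condition $r\ge4m$ in Theorem 2.9 can be improved by at most a constant factor.

**Proposition 3.3** *For odd $m\ge7$ and $r\le(m-7)/2$, there is a feasible bounded instance with $m$ equations that satisfies (1) and has $\mathrm{range}(P)=0$ and $\mathrm{opt}(C^r)<\mathrm{opt}(P)$.*

*Proof* Put $k:=m-2$. Minimize $t$ over binary $x_1,\dots,x_k,t$, subject to $\sum_jx_j+t/2=k/2$ and to one slack equation for each binary variable. Since $k$ is odd, every feasible point has $t=1$.

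Grigoriev [14] constructed a normalized functional of degree $k-1$ in $x_1,\dots,x_k$ that is nonnegative on squares and vanishes on multiples of $x_j^2-x_j$ and $\sum_jx_j-k/2$. Extend it by setting $t=0$ and substituting for the slacks. Monomials are idempotent modulo the binary equations, and $2(r+2)\le k-1$. Hence Lemma 2.1 applies, and $\mathrm{opt}(C^r)\le0$. □

## 4 Previous results: description and comparison

### 4.1 The simplex and its products

For $m=1$, Proposition 2.2 is the bound of Bomze and de Klerk [4], up to a constant. That bound was extended to polynomials of fixed degree in [11], and it is closely related to the finite de Finetti theorem of Diaconis and Freedman [12]. Christandl and Toner [8] proved a de Finetti theorem with error of order $m/r$ for products of $m$ simplices, and de Klerk and Laurent [10] proved $O(1/r)$ bounds for the hypercube. In all these cases, a feasible point is assembled by sampling each simplex separately. A general polytope offers no such procedure, and the estimator of Sect. 2.3 replaces it.

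### 4.2 General feasible sets

Powers and Reznick [22] bound the degree in Handelman's theorem in terms of constants that depend on the description of the polytope. Recent bounds for semialgebraic sets [17] involve Łojasiewicz constants. Zeiss, Kossmann, Schwonnek and Plávala [28] obtain the rate $O(1/\sqrt r)$ for separately affine objectives over convex bodies, with a constant that depends on the bodies. For bilinear objectives at level zero, a bound linear in the dimension follows from [20]. We know of no published bound for general polytopes that depends only on $m$ and $r$.

When $n$ is fixed, sum-of-squares hierarchies can converge faster than $1/r$ [2]. This is consistent with Theorem 3.1, in which $n$ grows with $r$.

### 4.3 Comparison of techniques

Conditioning on sampled coordinates is a standard way to round hierarchies; see, for example, [5]. The determinant potential in Lemma 2.7 comes from the analysis of stochastic regression [19]. Lemma 2.5 uses the volume argument for universal portfolios [3, 9]. The character argument in Lemma 3.2 is due to Grigoriev [15] and Schoenebeck [23]; see [25] for larger alphabets.

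What we add is the correction $\Pi_t$, combined with sampling that adapts within $\mathcal A$. Both operate in dimension $d<m$, which is why $n$ does not appear in the bound.

## 5 Computational considerations

The relaxation $(C^r)$ has size $(n+1)^{O(r+1)}$. For fixed $m$ and $\varepsilon$, Theorem 2.9 therefore gives a relaxation of polynomial size and relative error $\varepsilon$, at level $O(m\ell^2/\varepsilon)$. For continuous programs with fixed $m$, one could also get an approximation scheme by listing the vertices of $L$ and applying [4]. Theorem 2.9 shows that the standard relaxation is accurate without that step. Our analysis also applies when $r$ is much smaller than $m$, where it yields an algorithm.

Say that $x\in L$ has *ratio* $\varrho$ if

$$\max_Lf-f(x)\ge\frac1\varrho\Big(\max_Lf-\min_Lf\Big).$$

The classical algorithms of Ye [27] and Vavasis [26] achieve ratio $O(n^2)$.

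**Theorem 5.1** *Let $B=\emptyset$, let $L$ be nonempty and bounded, and let the data be rational. A point of ratio $O(m)$ can be found in deterministic polynomial time. For every $r$, a point of ratio $O(1+m\ell^2/(r+1))$ can be found in time $(n+1)^{O(r+1)}$ times a polynomial in the input length.*

*Proof* Fix $x^0\in L$, and let $F$ now homogenize $f-f(x^0)$. By linear programming, find RLT functionals of degree $r+2$ that minimize and maximize $\tilde{\mathbb E}[f]$. For each of them, and for each $J$ of length $r+1$ with $\tilde{\mathbb E}[x_J]>0$, compute

$$y_J:=\tilde{\mathbb E}[x_Jx]/\tilde{\mathbb E}[x_J]$$

and a point $w_J\in L$ that maximizes $|F(y_J,w)|$. Let $S$ consist of $x^0$ and all the points $y_J$, $w_J$ and $(y_J+w_J)/2$. Return the best point of $S$.

Put $D:=\max_Sf-\min_Sf$. Polarization gives $|F(y_J,w_J)|\le3D$. By (3), $|F(y_J,w)|\le3D\|w\|$ for all $w\in V$. The identity in (7) holds for every $F$, and $y_{T+1}$ is one of the points $y_J$. Hence both functionals satisfy

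$$|\tilde{\mathbb E}[f]-f(x^0)|\lesssim(1+T_0/T)\,D.$$

For $r=0$, (8) improves the right side to $6mD$. The values of the two functionals enclose the range of $f$, and the returned point $x$ satisfies $\max_Lf-f(x)\ge D$. □

The normal form and the sampling process are needed only in the analysis. The next result shows that the dependence on $m$ in polynomial time is essentially forced.

**Proposition 5.2** *Assume the exponential time hypothesis. For every $\eta>0$, no deterministic polynomial-time algorithm achieves ratio $O(m^{1-\eta})$ on all instances of Theorem 5.1.*

*Proof* Consider constraint satisfaction problems with $m$ variables, an arbitrary finite alphabet, and one constraint for each pair of variables. Dinur and Manurangsi [13, Theorem 1] show that, under the hypothesis, no polynomial-time algorithm distinguishes satisfiable instances from those in which every assignment satisfies less than a fraction $2^{(\log m)^{3/4}}/m$ of the constraints.

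Let $L$ be the product of $m$ simplices that describes independent random assignments, and let $-f$ be the expected fraction of satisfied constraints. Then $\max_Lf\le0$, and $-\min_Lf$ is the best fraction that an assignment can satisfy. For a satisfiable instance, a point of ratio $\varrho$ has $-f(x)\ge1/\varrho$. Thus ratio $O(m^{1-\eta})$ would distinguish the two cases for all large $m$. Bounded $m$ can be handled by enumeration. □

## 6 Conclusion

For bounded programs, the bound of Bomze and de Klerk extends to the whole class studied in [6], once $r\ge4m$ if binary variables are present. The price is a factor nearly linear in the number of equations, and a linear factor is necessary. The following questions remain.

- Our bounds differ by the factor $(1+\ln m)^2$. They match up to constants when $m$ is fixed, and for continuous programs at level zero. Is the worst relative error always of order $m/(r+1)$?
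- Does the bound hold for polynomial objectives of fixed degree, as it does on the simplex [11]? Lemma 2.8 is the main step that would need to be replaced.
- Is there a useful analogue when $L$ is unbounded and the range may be infinite?

## References

1. Ball, K.: Ellipsoids of maximal volume in convex bodies. Geom. Dedicata **41**, 241–250 (1992)
2. Blomenhofer, A.T., Gribling, S., Henrion, D., Korda, M., Kumar, P., Magron, V., Slot, L., Vargas, L.F., Vera, J.: Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638 (2026)
3. Blum, A., Kalai, A.: Universal portfolios with and without transaction costs. Mach. Learn. **35**, 193–205 (1999)
4. Bomze, I.M., de Klerk, E.: Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. J. Global Optim. **24**, 163–185 (2002)
5. Brandão, F.G.S.L., Harrow, A.W.: Quantum de Finetti theorems under local measurements with applications. Commun. Math. Phys. **353**, 469–506 (2017)
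6. Burer, S.: On the copositive representation of binary and continuous nonconvex quadratic programs. Math. Program. **120**, 479–495 (2009)
7. Burkholder, D.L.: Sharp inequalities for martingales and stochastic integrals. Astérisque **157–158**, 75–94 (1988)
8. Christandl, M., Toner, B.: Finite de Finetti theorem for conditional probability distributions describing physical theories. J. Math. Phys. **50**, 042104 (2009)
9. Cover, T.M.: Universal portfolios. Math. Finance **1**, 1–29 (1991)
10. de Klerk, E., Laurent, M.: Error bounds for some semidefinite programming approaches to polynomial minimization on the hypercube. SIAM J. Optim. **20**, 3104–3120 (2010)
11. de Klerk, E., Laurent, M., Parrilo, P.A.: A PTAS for the minimization of polynomials of fixed degree over the simplex. Theor. Comput. Sci. **361**, 210–225 (2006)
12. Diaconis, P., Freedman, D.: Finite exchangeable sequences. Ann. Probab. **8**, 745–764 (1980)
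13. Dinur, I., Manurangsi, P.: ETH-hardness of approximating 2-CSPs and directed Steiner network. arXiv:1805.03867 (2018)
14. Grigoriev, D.: Complexity of Positivstellensatz proofs for the knapsack. Comput. Complex. **10**, 139–154 (2001)
15. Grigoriev, D.: Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theor. Comput. Sci. **259**, 613–622 (2001)
16. Handelman, D.: Representing polynomials by positive linear functions on compact convex polyhedra. Pac. J. Math. **132**, 35–62 (1988)
17. Heijmans-Kuryatnikova, O., Vera, J.C., Zuluaga, L.F.: Degree bounds for Positivstellensätze of general semialgebraic sets. arXiv:2605.15821 (2026)
18. Karlin, S., Proschan, F., Barlow, R.E.: Moment inequalities of Pólya frequency functions. Pac. J. Math. **11**, 1023–1033 (1961)
19. Lai, T.L., Wei, C.Z.: Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Ann. Stat. **10**, 154–166 (1982)
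20. Lami, L., Palazuelos, C., Winter, A.: Ultimate data hiding in quantum mechanics and beyond. Commun. Math. Phys. **361**, 661–708 (2018)
21. Parrilo, P.A.: Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization. Ph.D. thesis, California Institute of Technology (2000)
22. Powers, V., Reznick, B.: A new bound for Pólya's theorem with applications to polynomials positive on polyhedra. J. Pure Appl. Algebra **164**, 221–229 (2001)
23. Schoenebeck, G.: Linear level Lasserre lower bounds for certain k-CSPs. In: Proc. 49th FOCS, pp. 593–602 (2008)
24. Sherali, H.D., Tuncbilek, C.H.: A global optimization algorithm for polynomial programming problems using a reformulation-linearization technique. J. Global Optim. **2**, 101–112 (1992)
25. Tulsiani, M.: CSP gaps and reductions in the Lasserre hierarchy. In: Proc. 41st STOC, pp. 303–312 (2009)
26. Vavasis, S.A.: Polynomial time weak approximation algorithms for quadratic programming. In: Pardalos, P.M. (ed.) Complexity in Numerical Optimization. World Scientific, Singapore (1993)
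27. Ye, Y.: On affine scaling algorithms for nonconvex quadratic programming. Math. Program. **56**, 285–300 (1992)
28. Zeiss, J.A., Kossmann, G., Schwonnek, R., Plávala, M.: Finite de Finetti for convex bodies and polynomial optimization. arXiv:2601.15184 (2026)
29. Zuluaga, L.F., Vera, J., Peña, J.: LMI approximations for cones of positive semidefinite forms. SIAM J. Optim. **16**, 1076–1091 (2006)
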